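\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\VC}{\mathrm{VC}_{k\text{-con}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\claimend}{\hfill$\diamond$\medskip}

\title{A Sharp Degree Threshold for the VC-Dimension\\
with Respect to $k$-Connected Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a set of vertices must be shattered by the $k$-connected
subgraphs of a $k$-connected graph with $n$ vertices and minimum degree
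$\delta$. For every $k\ge 2$, the threshold for a linear answer is exactly
$\delta=3k$: at this degree the VC-dimension is at least $n/(320k)$, while at
degree $3k-1$ it can be $4k$ for arbitrarily large $n$. If $k$ is sufficiently
large and $3k\le\delta\le(3+\varepsilon)k$, where $\varepsilon>0$ is an absolute
constant, we prove the lower bound $(1-\frac{3k}{\delta+1})n$, in which the
coefficient of $n$ is best possible. For all $k\ge2$ and $\delta\ge 3k$, the
same bound holds up to an absolute constant factor. Our shattered sets are
complements of $k$-connected $k$-dominating sets. The results are therefore
analogues, for higher connectivity, of the classical $n/4$ theorem and of
Linial's conjectured formula for spanning trees with many leaves.
\end{abstract}

\section{Introduction}

A set system \emph{shatters} a set $A$ if every subset of $A$ is the
intersection of $A$ with a member of the system. The largest size of a shattered
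set is the \emph{VC-dimension}, a parameter going back to Vapnik and
Chervonenkis \cite{VC71}. Kranakis, Krizanc, Ruf, Urrutia and Woeginger
\cite{KKRUW97} studied it for the vertex sets of the connected subgraphs of a
graph, and Munaro \cite{Mun16} did so for the $k$-connected subgraphs.

\begin{definition}
For a graph $G$, let $\VC(G)$ be the largest size of a set $A\subseteq V(G)$
such that, for every $B\subseteq A$, some $k$-connected subgraph $H$ of $G$
satisfies $V(H)\cap A=B$.
\end{definition}

Our graphs are finite and simple, and $n$ always denotes the order of $G$. A
graph is \emph{$k$-connected} if it has more than $k$ vertices and no separating
set of fewer than $k$ vertices. Undefined terms can be found in \cite{Die17}. We
write $x_+=\max\{x,0\}$.

Let $\ell(G)$ be the largest number of leaves in a spanning tree of a connected
graph $G$. For $k=1$, the VC-dimension is $\ell(G)$ or $\ell(G)+1$
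\cite{KKRUW97}. Lower bounds in this case therefore come from the theory of
spanning trees with many leaves. Its starting point is the following result, due
to Linial and Sturtevant and published by Kleitman and West.

\begin{theorem}[\cite{KW91}]\label{kw}
Every connected graph $G$ with minimum degree at least $3$ satisfies
$\ell(G)\ge n/4+2$.
\end{theorem}

Cycles show that degree $2$ is not enough, and the coefficient $1/4$ cannot be
increased. Linial conjectured that the right coefficient for minimum degree
$\delta$ is $1-\frac{3}{\delta+1}$. This is true for $\delta\in\{3,4,5\}$
\cite{KW91,GW92}, but a construction of Alon \cite{Alo90} shows that it fails
for large $\delta$. See \cite{CWY00} for the asymptotic behaviour and
\cite{Jah26} for recent bounds at small degrees.

Much less is known for $k\ge2$. Munaro \cite{Mun16} proved the tight upper bound
$\VC(G)\le\ell(G)-k+1$ and derived a lower bound from Tur\'an's Theorem. The
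latter is positive only when $G$ has more than $\frac{k}{k+1}\cdot\frac{n^2}{2}$
edges. This leaves the question of what forces a sparse $k$-connected graph to
have large VC-dimension. To answer it, we replace sets of leaves by the
following objects.

\begin{definition}
A set $A$ of vertices of a $k$-connected graph $G$ is \emph{$k$-removable} if
$G-A$ is $k$-connected and every vertex of $A$ has at least $k$ neighbours
outside $A$. The largest size of a $k$-removable set is denoted by $\ell_k(G)$.
\end{definition}

By the Expansion Lemma \cite{West}, a $k$-connected graph stays $k$-connected
when we add a vertex with at least $k$ neighbours in it. Hence $A$ is
$k$-removable if and only if $G-B$ is $k$-connected for \emph{every}
$B\subseteq A$. In particular,
\[
\VC(G)\ge\ell_k(G).
\]

The complements of $k$-removable sets are known as \emph{$k$-connected
$k$-dominating sets}. They have mostly been studied from the point of view of
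approximation algorithms (see \cite{Nut19}). The closest extremal results we
know concern large degrees. Caro and Yuster \cite{CY03} showed that a
$2$-connected graph has a $2$-connected dominating set of size at most
$(1+o(1))n\ln\delta/\delta$ as $\delta\to\infty$. Yang \cite[Lemma~2.4]{Yan26}
found a $k$-connected $k$-dominating set of size $O(\log n)$ in $k$-connected
graphs whose minimum degree is linear in $n$, for fixed $k$.

Another line of work starts with Chartrand, Kaugars and Lick \cite{CKL72}, who
showed that minimum degree $\lfloor 3k/2\rfloor$ allows the deletion of one
vertex without losing $k$-connectivity. Degree $\lfloor 3k/2\rfloor+m-1$ allows
the deletion of a path of order $m$ (Mader \cite{Mad10}), and even of a copy of
any given tree of order $m$ (Liu and Ning \cite{LN26}). In these results, the
number of deleted vertices is bounded in terms of the degree and does not grow
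with $n$.

\subsection{Our results}

In Section~\ref{sec:structure} we describe the minimum separating sets of the
graphs that arise when we delete vertices while keeping all degrees large. In
Section~\ref{sec:threshold} we deduce that, for every $k\ge2$, the least minimum
degree forcing a $k$-connected graph to have VC-dimension linear in $n$ is $3k$.
Section~\ref{sec:sharp} contains our main result: there are constants
$\varepsilon>0$ and $k_0$ such that, for $k\ge k_0$ and
$3k\le\delta\le(3+\varepsilon)k$, every $k$-connected graph $G$ with minimum
degree at least $\delta$ satisfies
\begin{equation}\label{eq:main}
\VC(G)\ \ge\ \ell_k(G)\ \ge\ \Bigl(1-\frac{3k}{\delta+1}\Bigr)n .
\end{equation}
For infinitely many $n$, this is tight up to an additive term $4k$. At the
threshold $\delta=3k$ the bound is $n/(3k+1)$, and setting $k=1$ in
\eqref{eq:main} gives Linial's coefficient. For the remaining pairs with $k\ge2$
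and $\delta\ge3k$, we obtain \eqref{eq:main} up to an absolute constant factor
$c>0$. The table compares these bounds with the classical case.

\begin{center}
\begin{tabular}{@{}lllr@{}}\toprule
Connectivity & Minimum degree & $\VC(G)$ & Reference\\ \midrule
$k=1$ & $\delta\in\{3,4,5\}$ & at least $(1-\frac{3}{\delta+1})n$
 & \cite{KW91,GW92,KKRUW97}\\[2pt]
$k\ge2$ & $\delta=3k-1$ & can be $4k$, with $n$ unbounded
 & Proposition~\ref{tight}\\[2pt]
$k\ge2$ & $\delta\ge3k$ & at least $n/(320k)$
 & Theorem~\ref{threshold}\\[2pt]
$k\ge k_0$ & $3k\le\delta\le(3+\varepsilon)k$
 & at least $(1-\frac{3k}{\delta+1})n$ & Theorem~\ref{sharp}\\[2pt]
$k\ge2$ & $\delta\ge3k$ & at least $c\,(1-\frac{3k}{\delta+1})n$
 & Corollary~\ref{order}\\ \bottomrule
\end{tabular}
\end{center}

\section{Minimum separating sets}\label{sec:structure}

A vertex of a $k$-connected graph $H$ is \emph{critical} if it belongs to a
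separating set of size $k$. Our first aim is to arrange the critical vertices
along a tree, by the usual uncrossing argument.

A \emph{separation} of $H$ is a pair $\{P,P'\}$ with $P\cup P'=V(H)$ and no edge
between its \emph{sides} $P\setminus P'$ and $P'\setminus P$. Its
\emph{separator} is $P\cap P'$. We call it a \emph{$k$-separation} if both sides
are non-empty and the separator has size $k$. Two separations are \emph{nested}
if they can be written as $\{P,P'\}$ and $\{Q,Q'\}$ with $P\subseteq Q$ and
$Q'\subseteq P'$, and otherwise they \emph{cross}.

For an edge $e=tt'$ of a tree-decomposition $(T,(B_t)_{t\in V(T)})$, put
$S_e=B_t\cap B_{t'}$. The unions of the bags over the two components of $T-e$
form the separation \emph{induced} by $e$, and its separator is $S_e$. We use
two standard facts.
\begin{itemize}
\item A separation nested with two crossing separations $\{P,P'\}$ and
$\{Q,Q'\}$ is nested with $\{P\cap Q,P'\cup Q'\}$ and with
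$\{P\cup Q,P'\cap Q'\}$ \cite[Section~12.5]{Die17}.
\item Any set of pairwise nested separations with non-empty sides is the set of
separations induced by the edges of some tree-decomposition
\cite[Section~4]{CDHS14}.
\end{itemize}

\begin{lemma}\label{tree}
Every $k$-connected graph $H$ with minimum degree at least $2k$ has a
tree-decomposition such that every edge induces a $k$-separation, the union of
the sets $S_e$ is the set of critical vertices, and each of the sets
\[
Y_e=S_e\setminus\bigcup_{e'\ne e}S_{e'}
\]
is non-empty.
\end{lemma}

\begin{proof}
By the degree condition, each side of a $k$-separation has more than $k$
vertices. Thus, given two $k$-separations, each side of either one meets a side
of the other. We can therefore write them as $\{P,P'\}$ and $\{Q,Q'\}$ so that
$P\setminus P'$ meets $Q\setminus Q'$ and $P'\setminus P$ meets $Q'\setminus Q$.
Then
\begin{equation}\label{eq:corners}
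\{P\cap Q,\ P'\cup Q'\}\qquad\text{and}\qquad\{P\cup Q,\ P'\cap Q'\}
\end{equation}
are separations with non-empty sides. Every vertex lies in as many of the two
new separators as of the two old ones. Since $H$ is $k$-connected, both
separations in \eqref{eq:corners} are $k$-separations.

Let $\mathcal N$ be a maximal set of pairwise nested $k$-separations, and let
$x$ be critical. Among the $k$-separations with $x$ in the separator, choose
$\{P,P'\}$ crossing the fewest members of $\mathcal N$. Suppose it crosses
$\{Q,Q'\}\in\mathcal N$. One of the separations in \eqref{eq:corners} has $x$ in
its separator. It is nested with $\{Q,Q'\}$ and, by the first fact above, with
every member of $\mathcal N$ that is nested with $\{P,P'\}$. This contradicts
our choice. Hence $\{P,P'\}$ crosses no member of $\mathcal N$, and so it
belongs to $\mathcal N$.

The second fact now gives a tree-decomposition with the first two properties. As
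long as some $Y_e$ is empty, contract $e$ and merge the bags at its ends. This
changes neither the separations induced by the other edges nor the union of the
separators.
\end{proof}

We now introduce the setting used in both of our lower bounds. Fix integers
$k\ge2$ and $\delta$ with $3k\le\delta\le4k$, and put
\[
s=\delta+1-3k,\qquad h=\lceil 5k/2\rceil .
\]
Let $G=(V,E)$ be $k$-connected with minimum degree at least $\delta$. A
$k$-removable set of a spanning subgraph is $k$-removable in $G$, so we may
assume that \emph{deleting any edge of $G$ destroys one of these two
properties}. A vertex is \emph{low} if its degree in $G$ is $\delta$, and
\emph{high} otherwise. Neighbours are taken in $G$ unless we say otherwise.

\begin{definition}
A set $A\subseteq V$ is \emph{admissible} if all its vertices are low, $G-A$ is
$k$-connected, and every vertex of $G$ has at least $h$ neighbours outside $A$.
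\end{definition}

The empty set is admissible, and admissible sets are $k$-removable. By the
Expansion Lemma, subsets of admissible sets are admissible. Given an admissible
set $A$, write
\[
D=V\setminus A,\qquad H=G[D],\qquad
\lambda(v)=|N(v)\cap A|,\qquad d_D(v)=|N(v)\cap D| .
\]
Since the vertices of $A$ are low,
\begin{equation}\label{eq:total}
\sum_{v\in V}\lambda(v)=\delta|A| .
\end{equation}
From now on, ``critical'' and ``non-critical'' refer to vertices of $H$. Let $F$
be the set of low non-critical vertices, and let $f=|F|$. A vertex $v\in V$ is
\emph{saturated} if $d_D(v)=h$, and a vertex $x\in D$ is \emph{addable} if
$A\cup\{x\}$ is admissible. As $|D|\ge k+2$, the addable vertices are exactly
the vertices of $F$ with no saturated neighbour.

\begin{lemma}\label{high}
All neighbours of a high non-critical vertex are low.
\end{lemma}

\begin{proof}
Let $v\in D$ and $v'\in V$ be adjacent high vertices. We show that $v$ is
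critical. By minimality, $G-vv'$ is not $k$-connected. Hence there is a set $X$
of at most $k-1$ vertices such that $G-vv'-X$ has exactly two components, with
vertex sets $C\ni v$ and $C'\ni v'$. Each of $v$ and $v'$ has at least $h>k$
neighbours in $D$, so both $C\setminus\{v\}$ and $C'$ meet $D$. Therefore
$(X\cup\{v\})\cap D$ is a separating set of $H$. It contains $v$ and has size at
most $k$, hence exactly $k$.
\end{proof}

For each admissible set $A$, fix a tree-decomposition of $H$ as in
Lemma~\ref{tree}. A non-critical vertex lies in a single bag, and this bag
contains all its neighbours in $D$. A critical vertex of $B_t$ lies in $S_e$ for
some edge $e$ incident with $t$.

Call a node of $T$ \emph{plain} if it has degree $2$ and all the vertices in its
bag are critical. Let $U$ be the union of the bags of the nodes that are not
plain. An edge $e$ of $T$ is \emph{regular} if both its ends are plain. In this
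case, we denote by $e^-$ and $e^+$ the two edges adjacent to $e$ and put
\[
Z_e=S_{e^-}\cup S_e\cup S_{e^+}.
\]
This is the union of the bags at the two ends of $e$.

\begin{lemma}\label{structure}
The following hold for every admissible set $A$.
\begin{enumerate}
\item[(i)] At most $4f/k$ edges of $T$ are not regular, and $|U|\le13f$.
\item[(ii)] The set $U$ contains every neighbour in $D$ of every vertex of $F$.
Each vertex of $D\setminus U$ lies in $S_e$ for some regular edge $e$.
\item[(iii)] If $e$ is regular and $y\in Y_e$, then $N(y)\cap D\subseteq Z_e$.
Moreover, $|Y_e|\ge k/2$ and $\lambda(y)\ge s+k-|Y_e|\ge s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $t$ be a node of degree $j\in\{1,2\}$ that is not plain. Its bag
contains a non-critical vertex $v$. For $j=2$ this holds by definition, and for
$j=1$ it holds because the sides of a $k$-separation are non-empty. Choose $v$
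high if possible. At most $jk$ vertices of $B_t$ are critical, so $v$ has at
least $h-jk$ non-critical neighbours in $B_t$. They are all low, either by
Lemma~\ref{high} or by the choice of $v$. Thus, if $n_j$ is the number of
non-plain nodes of degree $j$, then
\[
f\ge \tfrac{3k}{2}\,n_1+\tfrac{k}{2}\,n_2 .
\]
The degrees of the nodes of degree at least $3$ sum to at most $3n_1$. Hence the
degrees of all non-plain nodes sum to at most $4n_1+2n_2\le4f/k$. This bounds
the number of edges that are not regular.

It also shows that $U$ has at most $4f$ critical vertices, and so at most $5f$
low vertices. By Lemma~\ref{high}, every high non-critical vertex has at least
$h$ low neighbours in $U$. There are therefore at most $5f\delta/h\le8f$ such
vertices, and $|U|\le4f+f+8f$.

(ii) A bag containing a non-critical vertex belongs to a non-plain node, and
$S_e\subseteq U$ whenever $e$ is not regular. Both assertions follow.

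(iii) The vertex $y$ lies only in the bags at the ends of $e$, so
$N(y)\cap D\subseteq Z_e$. The nodes whose bags contain a given vertex form a
subtree, so $S_e\setminus Y_e\subseteq S_{e^-}\cup S_{e^+}$. Consequently,
\[
h\le d_D(y)\le|Z_e|-1\le2k+|Y_e|-1 .
\]
This gives $|Y_e|\ge k/2$ and $\lambda(y)\ge\delta-d_D(y)\ge s+k-|Y_e|$.
\end{proof}

\section{The degree threshold}\label{sec:threshold}

Lemma~\ref{structure} already shows that greedy deletion produces a linear
number of vertices.

\begin{theorem}\label{threshold}
Let $k\ge2$. Every $k$-connected graph $G$ with minimum degree at least $3k$
satisfies $\VC(G)\ge\ell_k(G)\ge n/(320k)$.
\end{theorem}

\begin{proof}
We use the setting of Section~\ref{sec:structure} with $\delta=3k$, so that
$s=1$. Let $A$ be an inclusion-maximal admissible set. Then every vertex of $F$
has a saturated neighbour. A saturated vertex $v$ has $h$ neighbours in $D$ and
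satisfies $\lambda(v)\ge3k-h=\lfloor k/2\rfloor\ge h/8$. By \eqref{eq:total},
\[
f\le8\sum_{v\in V}\lambda(v)=24k|A| .
\]
Let $r$ be the number of regular edges. The sets $Y_e$ are pairwise disjoint, so
Lemma~\ref{structure}(iii) and \eqref{eq:total} give $rk/2\le3k|A|$. By parts
(i) and (ii) of the same lemma,
\[
n\le|A|+13f+rk\le(1+312k+6k)|A|\le320k|A| . \qedhere
\]
\end{proof}

The set $A$ can be found in polynomial time, since it only takes greedy
deletions of edges and vertices and tests of $k$-connectivity.

The degree $3k$ cannot be lowered, as the case $\delta=3k-1$ of the next result
shows. The construction adapts the chains of near-cliques behind Linial's
conjecture (see \cite{KW91}).

\begin{proposition}\label{tight}
For all $k\ge2$, $\delta\ge3k-1$ and $m\ge2$, there is a $k$-connected graph $G$
of order $n=m(\delta+1)$ and minimum degree $\delta$ with
\[
\VC(G)=\ell_k(G)=\Bigl(1-\frac{3k}{\delta+1}\Bigr)n+4k .
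\]
\end{proposition}

\begin{proof}
Take a sequence of $3m-2$ disjoint cliques, called \emph{layers}, of sizes
\[
\delta+1-k,\ k,\quad
\underbrace{k,\ \delta+1-2k,\ k,}_{\text{repeated $m-2$ times}}\quad
k,\ \delta+1-k,
\]
and add all edges between consecutive layers. The resulting graph has order
$m(\delta+1)$ and minimum degree $\delta$. It is $k$-connected because every
layer has at least $k$ vertices.

Choose $k$ vertices in each of the $3m-4$ inner layers. The vertices not chosen
form a $k$-removable set, so $\ell_k(G)\ge n-(3m-4)k$.

Conversely, let $A$ be a non-empty shattered set. Take $u\in A$ in the first
layer meeting $A$ and $v\in A$ in the last one. Some $k$-connected subgraph
meets $A$ exactly in $\{u,v\}$. It has at least $k$ vertices in each layer lying
strictly between those of $u$ and $v$, and none of these vertices is in $A$.
Thus all layers but at most two contain at least $k$ vertices outside $A$, and
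$|A|\le n-(3m-4)k$.
\end{proof}

The threshold is also visible in the number of vertex sets inducing a
$k$-connected subgraph. Under the assumptions of Theorem~\ref{threshold}, there
are at least $2^{n/(320k)}$ of them. In the graphs of Proposition~\ref{tight}
with $\delta=3k-1$, Sauer's Lemma \cite{Sau72} shows that there are at most
$\sum_{i\le4k}\binom ni$.

\section{The sharp bound}\label{sec:sharp}

We now show that, for large $k$ and degrees near the threshold, the graphs of
Proposition~\ref{tight} have the smallest possible coefficient of $n$.

\begin{theorem}\label{sharp}
There are constants $\varepsilon>0$ and $k_0$ such that the following holds for
all integers $k\ge k_0$ and $\delta$ with $3k\le\delta\le(3+\varepsilon)k$.
Every $k$-connected graph $G$ with minimum degree at least $\delta$ satisfies
\[
\VC(G)\ge\ell_k(G)\ge\Bigl(1-\frac{3k}{\delta+1}\Bigr)n .
\]
\end{theorem}

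Until the end of its proof, we take $\varepsilon=10^{-7}$, assume that $k$ is
sufficiently large and use the setting of Section~\ref{sec:structure}. In
particular, $1\le s\le2\cdot10^{-7}k$. Since $\delta+1=3k+s$, we need an
admissible set with $3k|A|\ge s|D|$.

The idea is as follows. Away from the ends of the extremal graphs, each deleted
vertex has $3k$ neighbours in $D$ and each remaining vertex has $s$ neighbours
in $A$. Lemma~\ref{structure}(iii) provides these $s$ neighbours along the
regular edges of $T$. The rest of $D$ has to be paid for by vertices with more
than $s$ neighbours in $A$. We therefore associate with an admissible set the
quantities
\[
\sigma=\sum_{v\in V}(\lambda(v)-s)_+
\qquad\text{and}\qquad
q=f+\frac{\sigma}{k}.
\]
Here $\sigma$ is the available surplus, and the cost turns out to be of order
$sq$. We first construct a random admissible set for which the expected surplus
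is much larger than the expected value of $sq$.

\begin{lemma}\label{random}
There is a probability distribution on the admissible sets $A$ such that
\[
\PP(x\in A)\le2^{-11}\ \text{ for every }x\in V,
\qquad\text{and}\qquad
s\,\E q\le\tfrac{1}{300}\,\E\sigma .
\]
\end{lemma}

\begin{proof}
Put $\tau=2^{-12}$ and $K=4/\tau=2^{14}$. Given an admissible set and a vertex
$u\in V$, let $\mu(u)$ be the number of addable neighbours of $u$. We say that
$u$ is \emph{hungry} if
\[
\mu(u)\ge\sqrt k+K\lambda(u).
\]
Give the vertices independent Poisson clocks of rate $1$, and start with
$A=\varnothing$. When the clock of $x$ rings, add $x$ to $A$ if, at that moment,
$x$ is addable and has a hungry neighbour. This defines a Markov chain on the
admissible sets.

As $A$ grows, $\lambda(u)$ cannot decrease. Also, $\mu(u)$ cannot increase,
because subsets of admissible sets are admissible. Hence a vertex that is not
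hungry never becomes hungry. A hungry vertex has an addable neighbour, so almost
surely the chain reaches a set with no hungry vertex and stays there. We show
that this final set has the required properties.

\begin{claim}\label{hungry}
If the chain is started at any admissible set, then a given vertex $u$ is hungry
at time $\tau$ with probability at most $k^{-5}$.
\end{claim}

To see this, fix an integer $M\ge\sqrt k$. Let $X_\theta=2^{-\lambda(u)}$ if, at
time $\theta$, the vertex $u$ is hungry and $\mu(u)\ge M$. Let $X_\theta=0$
otherwise. No transition increases $X_\theta$. While $X_\theta>0$, there are at
least $M$ clocks whose ringing would add a neighbour of $u$ to $A$, and so
reduce $X_\theta$ to at most half its value. Therefore
$\frac{d}{d\theta}\E X_\theta\le-\frac M2\E X_\theta$, which gives
$\E X_\tau\le\exp(-M\tau/2)$.

If $u$ is hungry at time $\tau$ and $\mu(u)=M$ at that time, then
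$\lambda(u)\le M/K$, and so $X_\tau\ge\exp(-M\tau/4)$. By Markov's inequality,
this has probability at most $\exp(-M\tau/4)$. The sum of these bounds over all
$M\ge\sqrt k$ is at most $k^{-5}$ for large $k$. \claimend

A vertex $x$ can be added only if it is low, and only if its clock rings by time
$\tau$ or one of its $\delta$ neighbours is hungry at time $\tau$. Hence
$\PP(x\in A)\le\tau+\delta k^{-5}\le2^{-11}$.

\begin{claim}\label{saturated}
The number $z$ of saturated vertices at the end of the process satisfies
$\E z\le13k^{-3}\,\E\sigma$.
\end{claim}

Fix $v\in V$. If $v$ becomes saturated, then $\lambda(v)$ reaches a value of at
least $\delta-h\ge s+1$. Condition on the process up to the first moment at
which $\lambda(v)=s+1$, assuming that there is one. At this moment, we can fix a
set $J$ of $\delta-s-1=3k-2$ neighbours of $v$ outside $A$. For $v$ to become
saturated, at least $3k-2-h\ge k/3$ vertices of $J$ must be added later. This
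requires one of the following events.
\begin{itemize}
\item After a further time $\tau$, some neighbour of a low vertex of $J$ is
hungry. There are at most $12k^2$ such neighbours. By the strong Markov property
and Claim~\ref{hungry}, this event has probability at most $12k^{-3}$.
\item The clocks of at least $k/3$ vertices of $J$ ring within this time. This
has probability at most $2^{3k}\tau^{k/3}=2^{-k}\le k^{-3}$.
\end{itemize}
Thus, for the final set,
\[
\PP(v\text{ is saturated})\le13k^{-3}\,\PP(\lambda(v)>s)
\le13k^{-3}\,\E(\lambda(v)-s)_+ .
\]
Summing over $v$ proves the claim. \claimend

At the end of the process, at least $f-hz$ vertices are addable. Each of them
has at least $h$ neighbours in $U$, by Lemma~\ref{structure}(ii). No vertex is
hungry and $|U|\le13f$, so
\[
h(f-hz)\le\sum_{u\in U}\mu(u)\le(\sqrt k+Ks)|U|+K\sigma\le kf+K\sigma .
\]
Since $2k\le h\le3k$, it follows that $kf\le K\sigma+9k^2z$.
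Claim~\ref{saturated} now gives $k\,\E f\le(K+1)\E\sigma$. Therefore
\[
s\,\E q\le\frac sk(K+2)\,\E\sigma\le\tfrac1{300}\,\E\sigma . \qedhere
\]
\end{proof}

When $s>1$, there is a further difficulty: a deleted vertex may have more than
$3k$ neighbours in $D$. We control this by means of edges lying in few
triangles. An edge of $G$ is \emph{short} if its ends have at least $1.9k$
common neighbours in $G$, and \emph{long} otherwise. Put
\[
w(x)=\min\{s,\ \text{number of long edges at }x\},
\qquad w(X)=\sum_{x\in X}w(x).
\]
These weights do not depend on $A$. For $x\in D$, let $w_H(x)$ be the minimum of
$s$ and the number of long edges joining $x$ to vertices of $D$.

\begin{lemma}\label{count}
Every admissible set $A$ satisfies
\begin{align}
3k|A|-s|D|&\ge\sigma-w(A)-83sq,\label{eq:balance}\\
\sum_{x\in D}w_H(x)&\le126\sigma+46sq.\label{eq:long}
\end{align}
\end{lemma}

\begin{proof}
The only bound on $s$ needed here is $s\le k/40$. Call a vertex $y$ \emph{good}
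if $\lambda(y)\le k/20$ and $y\in Y_e$ for some regular edge $e$. Let $R$ be the
set of vertices of $D$ that are not good. For a regular edge $e$, put
$b_e=|S_e\cap R|$.

\begin{claim}\label{bad}
We have $\sum_{e\text{ regular}}b_e\le42\sigma/k$ and $|R|\le42q$.
\end{claim}

For a regular edge $e$, let $\sigma_e=\sum_{y\in Y_e}(\lambda(y)-s)$. By
Lemma~\ref{structure}(iii), this sum has at least $k/2$ terms, each at least
$k-|Y_e|\ge0$. Hence $|S_e\setminus Y_e|\le2\sigma_e/k$. Each vertex of
$Y_e\cap R$ contributes at least $k/40$ to the sum, so
$|Y_e\cap R|\le40\sigma_e/k$. Since $\sum_e\sigma_e\le\sigma$, the first
inequality follows. Parts (i) and (ii) of Lemma~\ref{structure} then give
$|R|\le13f+42\sigma/k\le42q$. \claimend

\begin{claim}\label{short}
If $y\in Y_e$ and $y'\in Y_{e'}$ are adjacent good vertices, then
$e'\in\{e^-,e,e^+\}$ and the edge $yy'$ is short.
\end{claim}

The first assertion holds because $y'\in Z_e$. It implies that
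$|Z_e\cup Z_{e'}|\le4k$. Each of $y$ and $y'$ has at least
$\delta-k/20\ge2.95k$ neighbours in this set, so they have at least $1.9k$
common neighbours. \claimend

We can now prove \eqref{eq:long}. The vertices of $R$ contribute at most $42sq$
to its left-hand side. An edge of $T$ that is not regular has at most one plain
end, so it is adjacent to at most one regular edge. By
Lemma~\ref{structure}(i), there are at most $4f/k$ regular edges $e$ for which
$e^-$ or $e^+$ is not regular. Their good vertices contribute at most
$4sf\le4sq$.

Every other good vertex $y$ lies in a set $Y_e$ with $e^-$, $e$ and $e^+$ all
regular. By Claim~\ref{short}, the long edges from $y$ to $D$ end in
$Z_e\cap R$, so $w_H(y)\le b_{e^-}+b_e+b_{e^+}$. These vertices contribute at
most $3k\sum_eb_e\le126\sigma$, and \eqref{eq:long} follows.

\begin{claim}\label{local}
If $a\in A$ has fewer than $k/20$ neighbours in $R$, then $d_D(a)\le3k+w(a)$.
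\end{claim}

Suppose that $d_D(a)>3k+w(a)$. Since $a$ has degree $3k+s-1$, we have
$\lambda(a)<s$ and $w(a)<s$. In particular, exactly $w(a)$ edges at $a$ are
long. Let $P$ be the set of good vertices joined to $a$ by short edges. Then
\[
|N(a)\setminus P|\le2s+k/20\le0.1k,
\qquad\text{and so}\qquad 2.9k\le|P|\le3.1k .
\]
Every vertex joined to $a$ by a short edge has at least $1.8k$ neighbours in
$P$. Hence any two vertices of $P$ have a common neighbour in $P$.

The regular edges form vertex-disjoint paths in $T$. By Claim~\ref{short}, any
two edges $e,e'$ such that $Y_e$ and $Y_{e'}$ meet $P$ lie on the same such
path, in positions differing by at most $2$. There are at least three such
edges, since $|P|>2k$. Thus $P\subseteq Y_{e^-}\cup Y_e\cup Y_{e^+}$ for three
consecutive regular edges $e^-,e,e^+$.

Let $x\in D$ be joined to $a$ by a short edge. Since $x$ has more than $k$
neighbours in $P$, it has a neighbour in $Y_e$ or it has neighbours in both
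$Y_{e^-}$ and $Y_{e^+}$. In the first case, $x\in Z_e$. In the second,
$x\in Z_{e^-}\cap Z_{e^+}\subseteq S_e$, because $e^-$ and $e^+$ lie in
different components of $T-e$. So at most $|Z_e|\le3k$ short edges join $a$ to
$D$. This gives $d_D(a)\le3k+w(a)$, a contradiction. \claimend

The number of vertices of $A$ with at least $k/20$ neighbours in $R$ is at most
\[
\frac{20}{k}\sum_{v\in R}\lambda(v)\le\frac{20}{k}\bigl(s|R|+\sigma\bigr)
\le\frac{|R|}{2}+\frac{20\sigma}{k}\le41q .
\]
Each of them has fewer than $3k+s$ neighbours in $D$. Together with
Claim~\ref{local}, this yields
\begin{equation}\label{eq:over}
\sum_{a\in A}\bigl(d_D(a)-3k\bigr)_+\le w(A)+41sq .
\end{equation}
For $a\in A$, we have $\lambda(a)=s-1-(d_D(a)-3k)$, and so
\[
\min\{\lambda(a),s\}\ge s-1-\bigl(d_D(a)-3k\bigr)_+ .
\]
For a good vertex $y$, Lemma~\ref{structure}(iii) gives
$\min\{\lambda(y),s\}=s$. By \eqref{eq:total}, \eqref{eq:over} and
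Claim~\ref{bad},
\begin{align*}
\delta|A|&=\sigma+\sum_{v\in V}\min\{\lambda(v),s\}\\
&\ge\sigma+s\bigl(|D|-|R|\bigr)+(s-1)|A|-w(A)-41sq\\
&\ge\sigma+s|D|+(s-1)|A|-w(A)-83sq .
\end{align*}
Since $\delta-(s-1)=3k$, this is \eqref{eq:balance}.
\end{proof}

It remains to bound $w(A)$. Inequality \eqref{eq:long} controls the long edges
that survive in $H$, and under the distribution of Lemma~\ref{random} each edge
is much more likely to survive than to lose an end.

\begin{proof}[Proof of Theorem~\ref{sharp}]
Choose $A$ at random as in Lemma~\ref{random}. For each $x\in V$, fix in advance
$w(x)$ long edges at $x$. Each of them has both ends in $D$ with probability at
least $1-2^{-10}\ge1/2$. The number of them with both ends in $D$ is at most
$w_H(x)$ if $x\in D$, and it is zero otherwise. Hence \eqref{eq:long} gives
\[
w(V)\le2\,\E\sum_{x\in D}w_H(x)\le252\,\E\sigma+92s\,\E q\le253\,\E\sigma .
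\]
The weights do not depend on $A$, so
$\E\,w(A)\le2^{-11}w(V)\le\frac18\E\sigma$. Taking expectations in
\eqref{eq:balance}, we obtain
\[
\E\bigl(3k|A|-s|D|\bigr)\ge\Bigl(1-\frac18-\frac{83}{300}\Bigr)\E\sigma\ge0 .
\]
Thus some admissible set $A$ satisfies $3k|A|\ge s(n-|A|)$. This set is
$k$-removable, and
\[
|A|\ge\frac{s}{3k+s}\,n=\Bigl(1-\frac{3k}{\delta+1}\Bigr)n . \qedhere
\]
\end{proof}

Together with Proposition~\ref{tight}, our two lower bounds determine the best
coefficient of $n$ up to a constant factor, uniformly in $k$ and $\delta$.

\begin{corollary}\label{order}
There is an absolute constant $c>0$ such that, for all $k\ge2$ and
$\delta\ge3k$, every $k$-connected graph $G$ with minimum degree at least
$\delta$ satisfies
\[
\VC(G)\ge\ell_k(G)\ge c\,\Bigl(1-\frac{3k}{\delta+1}\Bigr)n .
\]
\end{corollary}

\begin{proof}
If $k<k_0$, Theorem~\ref{threshold} gives $\ell_k(G)\ge n/(320k_0)$. Let
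$k\ge k_0$. If $\delta\le(3+\varepsilon)k$, then Theorem~\ref{sharp} applies
directly. Otherwise, we apply it with $\lfloor(3+\varepsilon)k\rfloor$ in place
of $\delta$ and obtain $\ell_k(G)\ge\varepsilon n/(3+\varepsilon)$.
\end{proof}

\section{Conclusion}

For every $k\ge2$, the VC-dimension guaranteed in a $k$-connected graph jumps
from bounded to linear at minimum degree $3k$. We have found the optimal
coefficient only for large $k$ and $\delta\le(3+\varepsilon)k$, and these two
restrictions suggest two problems.

First, we conjecture that $\ell_k(G)\ge n/(3k+1)$ for every $k\ge2$ and every
$k$-connected graph $G$ with minimum degree at least $3k$. The first open case
asks for $n/7$ vertices in a $2$-connected graph with minimum degree $6$.

Second, how large can $\delta$ be in \eqref{eq:main}? Some restriction in terms
of $k$ is necessary. There are graphs with minimum degree at least $\delta$ and
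domination number at least $(1-o(1))n\ln\delta/\delta$ \cite{Alo90}. Adding the
edges of a $k$-connected spanning graph of maximum degree at most $k+1$ divides
the domination number by at most $k+2$. The non-leaves of a spanning tree form a
dominating set, so Munaro's upper bound shows that \eqref{eq:main} fails, even
for $\VC$, when $k$ is fixed and $\delta$ is large enough. We do not know
whether, for every constant $C$, it holds throughout $3k\le\delta\le Ck$ once
$k$ is large in terms of $C$.

\end{document}
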